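\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\nt}{n_\theta}
\newcommand{\tsol}{\theta_{\mathrm{sol}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Worst-Case Design Complexity of Sequential Randomized Algorithms for Uncertain Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential randomized algorithms for uncertain convex programs alternate between an expensive design step and a cheap validation step. We study how many design samples they can save in the worst case, in a black-box model where each validation evaluates a candidate solution on the entire uncertainty set. Consider $\nt$ variables, $k_t$ iterations, accuracy $\varepsilon\le 1/(1300k_t^3)$ and confidence $1-\delta\ge1/2$. If $k_t\le(1-\eta)\nt$ for a fixed $\eta>0$, we prove that the optimal total number of design samples is of order $(\nt+k_t^{-1}\ln(1/\delta))/\varepsilon$. In this regime, iterating divides the confidence term of the scenario bound by $k_t$, but no algorithm improves its dimension term by more than a constant factor. We also show that the rate $1/\varepsilon$ persists for every $k_t\le\nt$. This threshold is exact, since Clarkson's method attains the rate $1/\sqrt{\varepsilon}$ with $\nt+1$ iterations.
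\end{abstract}

\section{Introduction}
The scenario approach \cite{CC05,CC06,CG08} replaces an uncertain convex constraint by finitely many sampled ones. With $\nt$ decision variables, a sample of size $O((\nt+\ln(1/\delta))/\varepsilon)$ gives a solution whose probability of violation is at most $\varepsilon$, with confidence $1-\delta$. In control applications each sample may be a large matrix inequality, and the term $\nt/\varepsilon$ is then the main obstacle to solving the sampled program.

Checking a given design on a sample is much cheaper than optimizing subject to that sample. Chamanbaz, Dabbene, Tempo, Venkataramanan and Wang \cite{CDTVW} built two sequential algorithms on this observation. They solve at most $k_t$ scenario problems of growing size and stop when a solution passes a validation test. In their disk drive example, which has $\nt=153$ and $k_t\in\{20,30\}$, the savings are substantial. No saving is guaranteed in advance, as is noted in \cite{CDTVW} and stressed in \cite{Cal17}. Related schemes include the validation framework of \cite{ATLR15}, repetitive scenario design \cite{Cal17}, and early stopping based on support constraints \cite{GCC23}. One may therefore ask whether a better use of the same $k_t$ iterations would guarantee a large saving. For instance, an algorithm could keep its old samples, move violated validation samples into the design set, or validate points chosen only for the information they provide.

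This paper gives a lower bound that covers all such schemes. We allow unlimited computation, free choice of design samples, and validation on the whole uncertainty set. The constraint function is otherwise a black box. For $k_t\le\nt$, $\delta\le1/2$ and $\varepsilon\le1/(1300k_t^3)$, we prove that every algorithm needs
\[
\Omega\left(\frac1\varepsilon\left(\frac{(\nt-k_t+1)^2}{\nt}+\frac{\ln(1/\delta)}{k_t}\right)\right)
\]
design samples on some problem. A variant of Clarkson's algorithm \cite{Cla95} matches this bound up to a constant factor when $k_t/\nt$ is bounded away from one. In particular, at such accuracies even $0.99\,\nt$ iterations leave the term $\nt/\varepsilon$ in place. With $\nt+1$ iterations and fixed $\delta$, on the other hand, $O(\nt^{3/2}/\sqrt\varepsilon)$ design samples are enough.

The earlier lower bounds we know of are of three kinds. First, bounds of order $\nt/\varepsilon$ are known when there is no validation: for the scenario solution itself \cite{CG08}, for learning from random examples \cite{EHKV89}, and for testing feasibility of linear programs \cite{ES20}. Second, for linear programs with two variables and $N$ constraints, streaming algorithms with a fixed number $k$ of passes need memory $\Omega(N^{1/(2k)})$ \cite{AKZ19}, and a restricted class of them needs $\Omega(N^{1/k})$ \cite{CC07}. A pass may inspect every constraint in full, which a validation cannot, but the exponents in these bounds decay with $k$. Third, the one-sided oracle of Kornowski and Shamir \cite{KS} combines our two types of query for linear constraints. Their bound counts the two types together and is stated in terms of a margin. None of these results shows that the full scenario sample size remains necessary after repeated validation.

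The main part of the paper is the construction of the hard problems. Each iteration must leave a number of violated constraints proportional to $\nt$, although there are only $\nt/k_t$ variables per iteration. We achieve this by spending one variable on each stage of the construction and letting all stages share the remaining ones. The ingredients are Shamir's secret sharing \cite{Sha79}, pointer chasing \cite{NW93}, and sparse recovery from Vandermonde measurements \cite{FR13}.

\section{Problem Formulation and Preliminaries}
We work in the setting of \cite{CDTVW}. Given $\Theta\subset\mathbb{R}^{\nt}$, a probability space $\mathbb{Q}$ and a function $f:\Theta\times\mathbb{Q}\to\mathbb{R}$, consider
\begin{equation}\label{eq:robust}
\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q)\le0\ \text{ for all }q\in\mathbb{Q},
\end{equation}
and denote its optimal value by $c^\star$. Measurability is assumed throughout.

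\begin{definition}[Probability of Violation]
For $\theta\in\Theta$, let $V(\theta)\doteq\Pr\{q\in\mathbb{Q}:f(\theta,q)>0\}$.
\end{definition}

\subsection{The Scenario Approach}
Given samples $q^{(1)},\ldots,q^{(N)}$ and a set $D\subseteq\{1,\ldots,N\}$, let $\widehat\theta(D)$ be the solution of
\begin{equation}\label{eq:scenario}
\min_{\theta\in\Theta}\ c^T\theta\quad\text{subject to}\quad f(\theta,q^{(i)})\le0,\quad i\in D.
\end{equation}

\begin{assumption}[Convexity]\label{as:convex}
The set $\Theta$ is closed and convex, and every function $f(\cdot,q)$ is convex.
\end{assumption}
\begin{assumption}[Feasibility and Uniqueness]\label{as:unique}
For every finite, possibly empty, set of samples, problem \eqref{eq:scenario} has exactly one solution and its feasible set has nonempty interior.
\end{assumption}

Two standard facts hold under these assumptions. The first is the bound of \cite{CG08}, in the explicit form given in \cite[eq.~(5)]{Cal17}.

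\begin{lemma}\label{lem:scenario}
Let $\varepsilon,\delta\in(0,1)$. If the samples are i.i.d.\ and $N\ge\frac2\varepsilon(\nt-1+\ln\frac1\delta)$, then $V(\widehat\theta(\{1,\ldots,N\}))\le\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:basis}
Every $D$ contains a set $B$, called a basis, such that $|B|\le\nt$ and $\widehat\theta(D')=\widehat\theta(D)$ whenever $B\subseteq D'\subseteq D$.
\end{lemma}
\begin{IEEEproof}
The constraint sets indexed by $D$ have a common point, but none in the convex set $\{\theta\in\Theta:c^T\theta<c^T\widehat\theta(D)\}$. By Helly's theorem, at most $\nt$ of them already have no common point in that set. Take these as $B$ and use uniqueness.
\end{IEEEproof}

\subsection{Sequential Algorithms and Design Complexity}
\begin{definition}[Sequential Algorithm]\label{def:alg}
A sequential algorithm knows $\Theta$, $c$, $\mathbb{Q}$ and the probability measure, and may use unlimited computation and randomness. It accesses $f$ only through the following queries, which it may choose adaptively and in any order.
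\begin{itemize}
\item A \emph{design query} selects $q\in\mathbb{Q}$ and returns the function $f(\cdot,q)$.
\item A \emph{validation query} selects $\theta\in\Theta$ and returns the function $f(\theta,\cdot)$.
\end{itemize}
The algorithm uses $k_t$ \emph{iterations} and $m$ \emph{design samples} if it always returns a point $\tsol\in\Theta$ after at most $k_t-1$ validation queries and at most $m$ design queries.
\end{definition}

The count $k_t-1$ follows \cite{CDTVW}, where the last candidate is returned without validation. Both algorithms of \cite{CDTVW} fit Definition~\ref{def:alg}. So does any constraint generation method that solves at most $k_t$ programs and adds, say, the most violated samples after each one. A sample used in several design steps is counted only once.

\begin{definition}[Design Complexity]\label{def:m}
Let $m^\star=m^\star(\nt,k_t,\varepsilon,\delta)$ be the least $m$ for which some sequential algorithm with $k_t$ iterations and $m$ design samples satisfies
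\[
\Pr\{V(\tsol)\le\varepsilon\ \text{ and }\ c^T\tsol\le c^\star\}\ge1-\delta
\]
on every problem in $\nt$ variables for which Assumptions \ref{as:convex} and \ref{as:unique} hold.
\end{definition}

Every solution of a problem \eqref{eq:scenario} meets the condition on the objective. Hence Lemma~\ref{lem:scenario} gives $m^\star=O((\nt+\ln(1/\delta))/\varepsilon)$ already for $k_t=1$.

\section{Bounds on the Design Complexity}
\subsection{Lower Bound}
The following theorem is our main result.

\begin{theorem}\label{th:lower}
Let $1\le k_t\le\nt$, $0<\delta\le1/2$ and $0<\varepsilon\le1/(1300k_t^3)$. Then
\begin{equation}\label{eq:lower}
m^\star\ge\frac1\varepsilon\max\left\{\frac{(\nt-k_t+1)^2}{16000\,\nt},\ \frac{\ln(1/\delta)}{3k_t}\right\}.
\end{equation}
The bound remains true if the condition $c^T\tsol\le c^\star$ is dropped, and if the algorithm is only required to work when $\Theta$ is a ball, $\mathbb{Q}$ is finite with the uniform measure, and \eqref{eq:robust} is strictly feasible.
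\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}, which uses the construction of Section~\ref{sec:hard}.
\end{IEEEproof}

\begin{remark}
The theorem bounds the cost of finding any point with $V\le\varepsilon$. It does not apply to classes of problems in which feasibility can always be restored at a price in the objective, such as the min-max problems treated in \cite{FAST}.
\end{remark}

\subsection{An Algorithm with Sample Reuse}
The upper bounds come from Algorithm~\ref{alg}, which keeps one pool of samples and moves violated samples into the design set. This mechanism is due to Clarkson \cite{Cla95}. Only the signs of $f$ on the pool are used in validation.

\begin{algorithm}
\caption{\textsc{Sequential Algorithm with Sample Reuse}}
\label{alg}
\begin{enumerate}
\item \textsc{Initialization}\newline
Choose $N$, $p\in(0,1]$, $r\ge0$ and a budget $m$. Draw i.i.d.\ samples $q^{(1)},\ldots,q^{(N)}$. Put each index in $D_1$ independently with probability $p$. Set $k=1$.
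\item \textsc{Design}\label{step:design}
\begin{itemize}
\item \textbf{If} $|D_k|>m$, return an arbitrary point of $\Theta$.
\item Compute $\theta_k=\widehat\theta(D_k)$. \textbf{If} $k=k_t$, return $\theta_k$.
\end{itemize}
\item \textsc{Validation}
\begin{itemize}
\item Compute $W_k=\{i\le N:f(\theta_k,q^{(i)})>0\}$.
\item \textbf{If} $|W_k|\le r$, return $\theta_k$.
\end{itemize}
\item \textsc{Update}\newline
Set $D_{k+1}=D_k\cup W_k$, increase $k$ by one, and go to step~\ref{step:design}.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $\varepsilon,\delta\in(0,1)$ and $\chi\doteq\ln(3/\delta)$. With suitable parameters, Algorithm~\ref{alg} gives the following bounds.
\begin{enumerate}
\item[(a)] If $\varepsilon\le1/(1300k_t^3)$, then $m^\star\le17(\nt+\chi/k_t)/\varepsilon$.
\item[(b)] If $k_t\ge\nt+1$, then $m^\star\le9\sqrt{(\nt+\chi)(\nt^2+\chi)/\varepsilon}$.
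\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}
Part (b) is essentially Clarkson's theorem applied to a scenario program, and we claim no novelty for it. Part (a) is needed to match the dependence of \eqref{eq:lower} on $\delta$.
\end{remark}

\subsection{Number of Iterations and Overall Complexity}
Comparing the two theorems shows what the parameter $k_t$ can achieve.

\begin{corollary}\label{cor}
Let $0<\delta\le1/2$.
\begin{enumerate}
\item[(a)] There are absolute constants $c_1,c_2>0$ such that, for $\eta\in(0,1)$, $1\le k_t\le(1-\eta)\nt$ and $\varepsilon\le1/(1300k_t^3)$,
\[
\frac{c_1\eta^2}{\varepsilon}\left(\nt+\frac{\ln(1/\delta)}{k_t}\right)\le m^\star\le\frac{c_2}{\varepsilon}\left(\nt+\frac{\ln(1/\delta)}{k_t}\right).
\]
\item[(b)] Fix $\nt$, $k_t$ and $\delta$, and let $\varepsilon\to0$. Then $m^\star$ is of order $1/\varepsilon$ if $k_t\le\nt$, and $m^\star=O(1/\sqrt\varepsilon)$ if $k_t\ge\nt+1$.
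\end{enumerate}
\end{corollary}

The algorithms of \cite{CDTVW} start from the scenario sample size divided by $k_t$. In the regime of part (a), a total budget of that order can be guaranteed if and only if $\ln(1/\delta)$ is at least of order $k_t\nt$, or $k_t$ is bounded. Part (b) shows that the $\nt+1$ rounds of Clarkson's method cannot be reduced by even one without losing the entire gain in the exponent.

\begin{remark}\label{rem:gap}
Some dependence on $\eta$ is unavoidable. Let $s=\nt-k_t+1\ge1$, and run Algorithm~\ref{alg} with $r=0$, $N=\lceil2(\nt-1+\chi)/\varepsilon\rceil$ and $p=\min\{1,(2s+8\chi)/\nt\}$. By the Chernoff bound, with probability at least $1-\delta/3$ the set $D_1$ misses at most $k_t-1$ elements of a basis of the pool. The argument for Theorem~\ref{th:upper}(b) then gives $\limsup_{\varepsilon\to0}\varepsilon m^\star\le4p(\nt+\chi)$. For fixed $\delta\le1/2$, the coefficient of $1/\varepsilon$ therefore lies between the orders $s^2/\nt$ and $s$.
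\end{remark}

\section{A Family of Hard Problems}\label{sec:hard}
The feasible point of a hard problem encodes a path through $L$ layers, each containing $H$ nodes. Every node holds a polynomial that determines the next node, and every constraint carries one share of one such polynomial. Scattered design samples collect too few shares to follow the path. A validation reveals at most one node in each layer. Finally, every point that does not encode the whole path violates at least $v$ constraints. This last property is obtained with only $L+20v$ variables, rather than order $Lv$.

The parameters are integers $L\ge1$ and $J\ge0$, and a power of two $H$. Put $v\doteq\lceil2^{J-1}\rceil$. We require
\begin{equation}\label{eq:dim}
L\le\nt\ \text{ if }J=0,\qquad L+20v\le\nt\ \text{ if }J\ge1.
\end{equation}

\subsection{Polynomials and Shares}
Let $I=\{1,\ldots,2^{J+1}-1\}$, so that $v\le|I|<4v$. Put $j(i)=\lfloor\log_2i\rfloor$ and split $I$ into the blocks $I_j=\{i:j(i)=j\}$ of size $2^j$, for $0\le j\le J$. Take a finite field $\mathbb{F}$ of characteristic two with $|\mathbb{F}|\ge\max\{H,|I|\}$, and distinct elements $\alpha_i\in\mathbb{F}$, $i\in I$.

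Let $\cP$ be the set of polynomials in $\mathbb{F}[X_0,\ldots,X_J]$ whose degree in $X_j$ is at most $d_j\doteq\lfloor2^{j-1}\rfloor$ for every $j$. The $i$th \emph{share} $\varphi_i(P)\in\cP$ of $P\in\cP$ is obtained by substituting $X_{j(i)}=\alpha_i$. The \emph{secret} $\sigma(P)\in\{1,\ldots,H\}$ is the image of the coefficient of $\prod_jX_j^{d_j}$ under a fixed map $\mathbb{F}\to\{1,\ldots,H\}$ with fibers of equal size. A set $S\subseteq I$ is \emph{light} if $|S\cap I_j|\le d_j$ for every $j$. This is a multivariate form of the scheme in \cite{Sha79}.

\begin{lemma}\label{lem:shares}
\begin{enumerate}
\item[(a)] We have $\varphi_1(P)=P$. Distinct polynomials have different shares at no fewer than $\lceil2^{j-1}\rceil$ indices of each block $I_j$.
\item[(b)] If $S$ is light and $P$ is uniform on $\cP$, then $\sigma(P)$ is uniform and independent of $(\varphi_i(P))_{i\in S}$.
\end{enumerate}
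\end{lemma}
\begin{IEEEproof}
Part (a) holds because $d_0=0$ and a nonzero element of $\cP$ is divisible by at most $d_j$ of the factors $X_j-\alpha_i$. For (b), let
\[
Z=\prod_{j=0}^J\Big(X_j^{d_j-|S\cap I_j|}\prod_{i\in S\cap I_j}(X_j-\alpha_i)\Big)\in\cP.
\]
For each $a\in\mathbb{F}$, the bijection $P\mapsto P+aZ$ preserves the shares in $S$ and adds $a$ to the coefficient of $\prod_jX_j^{d_j}$.
\end{IEEEproof}

\subsection{Constraint Sets}
We assign a point $\psi(\bP)\in\mathbb{R}^{\nt}$ to each sequence $\bP=(P_1,\ldots,P_L)\in\cP^L$. Fix a bijection $\nu:\cP\to\{0,\ldots,|\cP|-1\}$ and put $a_l(\bP)=\sum_{l'\le l}\nu(P_{l'})(3|\cP|)^{-l'}$. The first $L$ coordinates of $\psi(\bP)$ are
\begin{equation}\label{eq:private}
x=a_L(\bP),\qquad z_l=2a_l(\bP)x-a_l(\bP)^2,\quad 1\le l<L.
\end{equation}
The coordinate $x$ already makes $\psi$ injective.

If $J\ge1$, we add $20v$ coordinates shared by all layers. Let $\omega$ be an injection of $\cP$ into the complex unit circle, and define the vector $\xi(\bP)$ by
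\[
\xi_{l,i}(\bP)=\kappa^l\rho^{j(i)}\,\omega(\varphi_i(P_l)),\qquad 1\le l\le L,\ i\in I.
\]
The small constants $\rho$ and $\kappa$ are specified in \eqref{eq:constants}. Let $A$ be a real Vandermonde matrix with $10v$ rows and distinct columns indexed by the pairs $(l,i)$. The shared coordinates are the real and imaginary parts of $A\xi(\bP)$. Any remaining coordinates of $\psi(\bP)$ are zero.

Let $\Pi$ be the convex hull of the points $\psi(\bP)$. A \emph{representation} of $\theta\in\Pi$ is a probability distribution $\pi$ on $\cP^L$ with $\mathbb{E}_\pi\psi(\bP)=\theta$. A \emph{node} of layer $l$ is a pair $u=(l,h)$ with $1\le h\le H$. For $1\le l\le L$, $i\in I$ and $P\in\cP$, let $C(u,i,P)$ be the set of points of $\Pi$ having at least one representation $\pi$ such that
\begin{equation}\label{eq:C}
\pi\{\varphi_i(P_l)\ne\varphi_i(P)\}\le2\,\pi\{\sigma(P_{l-1})\ne h\},
\end{equation}
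with the convention $\sigma(P_0)=1$. This set is a linear image of a nonempty polytope, and it depends on $P$ only through the share $\varphi_i(P)$.

For $\theta\in\mathbb{R}^{\nt}$, let $\pi_\theta$ be the least-norm representation of the Euclidean projection of $\theta$ on $\Pi$. We say that $\theta$ \emph{names} the node $(l,h)$, where $l\le L$, if $\pi_\theta\{\sigma(P_{l-1})=h\}>1/2$. A point names at most one node in each layer.

\begin{lemma}\label{lem:hide}
If $\theta$ does not name $u$, then $\dist(\theta,C(u,i,P))=\dist(\theta,\Pi)$ for all $i$ and $P$.
\end{lemma}
\begin{IEEEproof}
For $\pi=\pi_\theta$ the right side of \eqref{eq:C} is at least one. Thus the projection of $\theta$ on $\Pi$ lies in $C(u,i,P)\subseteq\Pi$.
\end{IEEEproof}

Given a sequence $\bP^*\in\cP^L$, write
\begin{equation}\label{eq:path}
u_l\doteq(l,\sigma(P^*_{l-1})),\qquad C^*_{l,i}\doteq C(u_l,i,P_l^*).
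\end{equation}
The next lemma is the key property of the construction.

\begin{lemma}\label{lem:force}
For every $\bP^*\in\cP^L$ and every $\theta\in\Pi$ other than $\psi(\bP^*)$, there are at least $v$ pairs $(l,i)$ with $\theta\notin C^*_{l,i}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:force}.
\end{IEEEproof}

\subsection{The Optimization Problems}\label{sec:problems}
Let $\Theta$ be a closed ball containing the unit neighborhood of $\Pi$. Let $\mathcal{C}$ be the finite family formed by $\Pi$ and all sets $C(u,i,P)$. The constraint functions are
\[
F_C(\theta)\doteq\dist(\theta,C)-\beta,\qquad C\in\mathcal{C}.
\]
We choose $\beta\in(0,1)$ so small that, for all $\bP^*\in\cP^L$ and $\theta\in\Theta$, the following holds.
\begin{itemize}
\item[(R)] If $F_{C^*_{l,i}}(\theta)>0$ for fewer than $v$ pairs $(l,i)$, then $\bP^*$ is the unique minimizer of $\|\theta-\psi(\bP)\|$ over $\cP^L$.
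\end{itemize}
Such a $\beta$ exists. Otherwise, along a sequence $\beta\to0$, there would be convergent counterexamples $\theta_\beta$ with the same $\bP^*$ and the same exceptional pairs. Their limit lies in all the other sets $C^*_{l,i}$, of which there is at least one. By Lemma~\ref{lem:force} the limit is $\psi(\bP^*)$, so $\theta_\beta$ is eventually not a counterexample.

Finally, choose $c$ so that $c^T\theta$ has a unique minimizer on each nonempty set of the form $\{\theta\in\Theta:F_C(\theta)\le0,\ C\in\mathcal{C}'\}$ with $\mathcal{C}'\subseteq\mathcal{C}$. There are finitely many such compact convex sets and their support functions are differentiable almost everywhere, so almost every $c$ works.

Suppose now that $f(\cdot,q)=F_{C_q}$, where the sets $C_q\in\mathcal{C}$ have a common point. The ball of radius $\beta$ around that point is feasible. Hence Assumptions \ref{as:convex} and \ref{as:unique} hold, and \eqref{eq:robust} is strictly feasible. Note that $\Theta$ and $c$ do not depend on the choice of the sets $C_q$.

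\section{Conclusions}
In the black-box model, and for $\varepsilon\le1/(1300k_t^3)$ and $\delta\le1/2$, we determined the worst-case number of design samples up to constant factors whenever $k_t/\nt$ is bounded away from one from below. We also showed that $\nt+1$ is the exact number of iterations needed to improve on the rate $1/\varepsilon$. In that regime, a guarantee that removes the term $\nt/\varepsilon$ must use properties of the problem beyond convexity.

The constants have not been optimized, and the lower bound makes no numerical prediction for the example of \cite{CDTVW}. The hard constraint sets are complicated and badly conditioned, and we do not know whether the same bound holds when every sample is a single linear inequality and validation returns only signs. The gap described in Remark~\ref{rem:gap}, for $k_t$ close to $\nt$, also remains open.

\appendices
\section{Proof of Lemma \ref{lem:force}}\label{app:force}
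Fix $\bP^*$ and $\theta\in\Pi\setminus\{\psi(\bP^*)\}$. All representations below are representations of this $\theta$. Define
\begin{gather*}
\lambda_l(\pi)=\pi\{P_l\ne P_l^*\},\qquad
\lambda_{l,i}(\pi)=\pi\{\varphi_i(P_l)\ne\varphi_i(P_l^*)\},\\
\Lambda_l(\pi)=\pi\{(P_1,\ldots,P_l)\ne(P_1^*,\ldots,P_l^*)\},
\end{gather*}
and $\lambda_0=\Lambda_0=0$. Then $\lambda_{l,i}\le\lambda_{l,1}=\lambda_l\le\Lambda_l\le\Lambda_{l-1}+\lambda_l$. By \eqref{eq:C},
\begin{equation}\label{eq:member}
\theta\in C^*_{l,i}\ \Longrightarrow\ \lambda_{l,i}(\pi')\le2\lambda_{l-1}(\pi')\ \text{ for some representation }\pi'.
\end{equation}
The difficulty is that $\pi'$ may depend on $(l,i)$, so we have to compare different representations.

\emph{Step 1: the first $L$ coordinates.}
For $1\le l<L$, let $a_l^*=a_l(\bP^*)$ and consider the affine function $e_l=z_l-2a_l^*x+(a_l^*)^2$. By \eqref{eq:private},
\[
e_l(\psi(\bP))=(x-a_l^*)^2-(x-a_l(\bP))^2.
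\]
This is zero if $\bP$ and $\bP^*$ agree in their first $l$ entries. Otherwise it is positive, because then $|a_l(\bP)-a_l^*|\ge(3|\cP|)^{-l}$, while $0\le x-a_l(\bP)<(3|\cP|)^{-l}/3$. Let $\Gamma\ge1$ bound the ratio of any two of these positive values, over all $l$, $\bP$ and $\bP^*$. Since $e_l(\theta)=\mathbb{E}_\pi e_l(\psi(\bP))$ for every representation $\pi$, any two representations satisfy
\[
\Lambda_l(\pi)\le\Gamma\Lambda_l(\pi'),\qquad 0\le l<L.
\]
If $\theta\in C^*_{l,1}$, the representation in \eqref{eq:member} has $\Lambda_l(\pi')\le3\Lambda_{l-1}(\pi')$. Therefore
\begin{equation}\label{eq:chain}
l<L,\ \theta\in C^*_{l,1}\ \Longrightarrow\ \Lambda_l(\pi)\le3\Gamma^2\Lambda_{l-1}(\pi)\ \text{ for every representation }\pi.
\end{equation}

Suppose $\theta$ belonged to all the sets $C^*_{l,1}$. Then \eqref{eq:chain} would give $\Lambda_{L-1}=0$ for every representation, and \eqref{eq:member} would give a representation with $\lambda_L=0$ as well. This means $\theta=\psi(\bP^*)$, a contradiction. The lemma is thus proved for $J=0$.

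From now on $J\ge1$, so $2^J=2v$. We may assume that $\theta$ lies outside fewer than $v$ of the sets $C^*_{l,1}$. Then $\mathcal{L}\doteq\{l:\theta\notin C^*_{l,1}\}\cup\{L\}$ has at most $v$ elements.

\emph{Step 2: choice of the constants.}
Let $\gamma\in(0,2]$ be the minimum of $1-\operatorname{Re}(\omega(P)\overline{\omega(P')})$ over $P\ne P'$. Any $10v$ or fewer columns of $A$ are linearly independent. Hence there is a constant $K\ge1$, depending only on $A$, such that
\begin{equation}\label{eq:kernel}
Ay=0,\ |E|\le10v\ \Longrightarrow\ \|y\|_\infty\le K\max_{(l,i)\notin E}|y_{l,i}|
\end{equation}
for all complex vectors $y$ and all sets $E$ of pairs, an empty maximum being zero. The numbers $\gamma$, $K$ and $\Gamma$ do not depend on $\rho$, $\kappa$, $\bP^*$ or $\theta$. We set
\begin{equation}\label{eq:constants}
\rho=\frac{\gamma}{16v(K+1)},\qquad\kappa=\frac{\rho^{J+1}}{3\Gamma^2L}.
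\end{equation}
Both belong to $(0,1)$.

\emph{Step 3: every representation is nearly sparse.}
Put $g_{l,i}(\pi)=\kappa^l\rho^{j(i)}\lambda_l(\pi)$. Let $G(\pi)$ be the largest of these numbers, and let $\tau(\pi)$ be the $2v$th largest, counted with multiplicity. Since $\theta\ne\psi(\bP^*)$, we have $G(\pi)>0$. A layer attaining $G(\pi)$ has $4v-1\ge2v$ entries, all at least $\rho^JG(\pi)$. Thus
\begin{equation}\label{eq:tau}
\tau(\pi)\ge\rho^JG(\pi)>0.
\end{equation}
We claim that
\begin{equation}\label{eq:sparse}
\big|\{(l,i):g_{l,i}(\pi)>\rho\,\tau(\pi)\}\big|\le5v.
\end{equation}
For $l\notin\mathcal{L}$, relations \eqref{eq:chain}, \eqref{eq:constants} and \eqref{eq:tau} give
\[
g_{l,1}(\pi)\le3\Gamma^2\kappa^l\sum_{l'<l}\lambda_{l'}(\pi)\le3\Gamma^2L\kappa\,G(\pi)\le\rho\,\tau(\pi).
\]
So at most $v$ pairs in \eqref{eq:sparse} have $i=1$. For $i>1$ we have $g_{l,i}=\rho\,g_{l,\lfloor i/2\rfloor}$, so a pair in \eqref{eq:sparse} satisfies $g_{l,\lfloor i/2\rfloor}(\pi)>\tau(\pi)$. Fewer than $2v$ entries exceed $\tau(\pi)$, and each accounts for at most two pairs. This proves \eqref{eq:sparse}.

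\emph{Step 4: all representations nearly agree.}
Let $\Delta(\pi)=\mathbb{E}_\pi\xi(\bP)-\xi(\bP^*)$. Then
\begin{equation}\label{eq:Delta}
\gamma\kappa^l\rho^{j(i)}\lambda_{l,i}(\pi)\le|\Delta_{l,i}(\pi)|\le2\kappa^l\rho^{j(i)}\lambda_{l,i}(\pi)\le2g_{l,i}(\pi).
\end{equation}
The lower bound follows by multiplying $\Delta_{l,i}(\pi)$ by $\overline{\omega(\varphi_i(P_l^*))}$ and taking real parts.

The representations form a compact set, on which $\tau(\cdot)$ is continuous. Fix a representation $\pi$ that maximizes it, and write $\tau=\tau(\pi)$. For any representation $\pi'$, the shared coordinates of $\theta$ give $A(\Delta(\pi)-\Delta(\pi'))=0$. By \eqref{eq:sparse} and \eqref{eq:Delta}, all but at most $10v$ entries of this difference have modulus at most $4\rho\tau$. Hence \eqref{eq:kernel} yields
\begin{equation}\label{eq:close}
\|\Delta(\pi)-\Delta(\pi')\|_\infty\le4K\rho\tau.
\end{equation}
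Suppose that $\theta\in C^*_{l,i}$, and take $\pi'$ from \eqref{eq:member}. By \eqref{eq:Delta} and \eqref{eq:tau},
\[
|\Delta_{l,i}(\pi')|\le4\kappa^l\lambda_{l-1}(\pi')\le4\kappa\,G(\pi')\le4\kappa\rho^{-J}\tau\le4\rho\tau.
\]
Together with \eqref{eq:close}, this proves
\begin{equation}\label{eq:small}
\theta\in C^*_{l,i}\ \Longrightarrow\ |\Delta_{l,i}(\pi)|\le4(K+1)\rho\tau=\frac{\gamma\tau}{4v}.
\end{equation}

\emph{Step 5: counting violated sets.}
The pairs with $g_{l,i}(\pi)\ge\tau$ number at least $2v$ and form a union of blocks $\{l\}\times I_j$. In each of these blocks $\lambda_l(\pi)>0$, and Lemma~\ref{lem:shares}(a) gives
\[
\sum_{i\in I_j}\lambda_{l,i}(\pi)\ge\lceil2^{j-1}\rceil\lambda_l(\pi).
\]
Each term is at most $\lambda_l(\pi)$. The terms smaller than $\lambda_l(\pi)/(2v)$ add up to less than $\lambda_l(\pi)$, since $|I_j|\le2v$. So at least $\lceil2^{j-1}\rceil$ indices of the block satisfy $\lambda_{l,i}(\pi)\ge\lambda_l(\pi)/(2v)$. For these indices, \eqref{eq:Delta} gives $|\Delta_{l,i}(\pi)|\ge\gamma\tau/(2v)$, and then $\theta\notin C^*_{l,i}$ by \eqref{eq:small}. They make up at least half of each block, so there are at least $v$ such pairs.

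\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
For each term of \eqref{eq:lower} we draw a problem at random from the family of Section~\ref{sec:problems}. An algorithm that succeeds with probability $1-\delta$ on every problem also does so on the random one.

\subsection{The Dimension Term}
Let $s=\nt-k_t+1$ and $L=k_t+\lfloor sk_t/(2\nt)\rfloor$. Then $L\le3k_t/2$, $L\le\nt$ and $\nt-L+1\ge s/2$. Take the largest $J$ allowed by \eqref{eq:dim}. Maximality gives $40v\ge\nt-L+1$, so $v\ge s/80$. Let $H$ be the power of two with $18Lk_t\le H<36Lk_t$, and put $\mu=2\varepsilon/v$.

Consider an algorithm with $k_t$ iterations and $m\le s^2/(16000\,\nt\varepsilon)$ design samples. Then
\begin{equation}\label{eq:params}
LH|I|\mu\le8\varepsilon LH\le648\,\varepsilon k_t^3\le\frac12,\qquad p_0\doteq2\mu m\le\frac{s}{50\,\nt}.
\end{equation}
We show that $\Pr\{V(\tsol)\le\varepsilon\}<1/2$.

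\emph{Step 1: the random problem.}
Independently in each layer $l\le L$, assign the secrets $1,\ldots,H$ to the $H$ nodes by a uniform permutation. Then, independently for each node $u$, draw $P_u$ uniformly among the polynomials with the assigned secret. The \emph{successor} of $u=(l,h)$ is $(l+1,\sigma(P_u))$. Nodes of layer $L+1$ are called \emph{terminal} and carry no polynomial. Starting from $(1,1)$ and following successors gives the \emph{main path} $u_1,\ldots,u_{L+1}$. Put $P_l^*=P_{u_l}$, which agrees with \eqref{eq:path}.

Let $\mathbb{Q}$ be a finite set with the uniform measure. Each $q\in\mathbb{Q}$ independently receives a label. The label equals $(u,i)$ with probability $\mu$, for each nonterminal $u$ and each $i\in I$, and is blank otherwise. Set $C_q=C(u,i,P_u)$ for the label $(u,i)$ and $C_q=\Pi$ for a blank label. Let $f(\cdot,q)=F_{C_q}$. Every $C_q$ contains $\psi(\bP^*)$. Indeed, for the point mass at $\bP^*$, the left side of \eqref{eq:C} is zero if $u$ is on the main path, and the right side is two if it is not.

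Take $\mathbb{Q}$ so large that, with probability at least $0.9$, every label $(u,i)$ occupies a fraction greater than $\mu/2=\varepsilon/v$ of $\mathbb{Q}$. Let $\widehat\bP$ minimize $\|\tsol-\psi(\bP)\|$, with ties broken by a fixed rule. By property (R),
\begin{equation}\label{eq:reduce}
\Pr\{V(\tsol)\le\varepsilon\}\le0.1+\Pr\{\widehat\bP=\bP^*\}.
\end{equation}

\emph{Step 2: a more informative oracle.}
To \emph{open} a node $u$ is to reveal $P_u$ and, for every $i$, the set of points labeled $(u,i)$. We answer a validation query by opening the nodes it names. By Lemma~\ref{lem:hide}, this determines $f(\theta,\cdot)$. We answer a design query by revealing the label of $q$ and, if it is $(u,i)$, the share $\varphi_i(P_u)$. This determines $f(\cdot,q)$.

Given the polynomials and all previous answers, the unrevealed labels are independent and are conditioned only on not belonging to an opened node. A design query at a point with an unrevealed label therefore returns each label of an unopened node with probability $\mu/(1-o)$, and is blank otherwise. Here $o\le1/2$ is the total probability of the labels of opened nodes.

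We can consequently generate the answers as follows. Draw in advance $m$ independent \emph{tickets}. Each carries any given label $(u,i)$ with probability $2\mu$ and is blank otherwise, which is possible by \eqref{eq:params}. Each design query at a point with an unrevealed label uses the next ticket. If the ticket carries a label of an unopened node, that label is returned with probability $1/(2(1-o))$. In all other cases the answer is blank. When a node is opened, the remaining points with its labels are drawn from their conditional law.

This procedure gives the correct joint law of the polynomials and the answers. Let $\zeta$ collect the tickets, the other randomness just used, and the random seed of the algorithm. It is independent of the polynomials. Every query, and also the output, is a function of $\zeta$, the shares $\varphi_i(P_u)$ whose labels appear on tickets, and the polynomials of previously opened nodes.

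\emph{Step 3: few nodes of the main path are exposed.}
Let $S_u$ be the set of $i$ such that $(u,i)$ appears on a ticket. Any $a$ given labels all appear on tickets with probability at most $p_0^a$. A union bound over the blocks gives
\[
\Pr\{S_u\text{ is not light}\}\le p_0+\sum_{j\ge1}2^{2^j}p_0^{2^{j-1}+1}\le2p_0.
\]
Call a nonterminal node $u$ \emph{exposed} if $S_u$ is not light, or if more than half of the nodes $u'$ of its layer have $S_{u'}$ not light. The second clause at most doubles the number of exposed nodes in a layer. By symmetry, each node is exposed with probability at most $4p_0$. The main path is independent of the tickets, so Markov's inequality and \eqref{eq:params} give
\begin{equation}\label{eq:exposed}
\Pr\{\text{more than }L-k_t\text{ of }u_1,\ldots,u_L\text{ are exposed}\}\le\frac{4p_0L}{L-k_t+1}\le\frac{12p_0\nt}{s}\le0.24.
\end{equation}

\emph{Step 4: the other nodes are found one at a time.}
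For $k<k_t$, the nodes named in \emph{round} $k$ are those named by the $k$th validation query, if there is one. Round $k_t$ names only the terminal node $(L+1,\sigma(\widehat P_L))$. Later rounds name nothing. At most $Lk_t$ nodes are named in total, and at most $k_t$ in any layer.

Let $w_1,\ldots,w_M$ be the unexposed nodes of the main path, in order, where $w_M=u_{L+1}$. Say that a \emph{collision} occurs at $k<M$ if $w_{k+1}$ is named in one of the rounds $1,\ldots,k$. If $\widehat\bP=\bP^*$, then $w_M$ is named in round $k_t$. In that case either a collision occurs, or $M-1<k_t$, which is the event in \eqref{eq:exposed}.

It remains to bound the probability of a collision. Let $\mathcal{F}_k$ be the information consisting of $\zeta$, the shares on the tickets, and the polynomials of the following nodes: the exposed nodes, the nodes named before round $k$, and $w_1,\ldots,w_{k-1}$. It determines $w_k$ and the nodes named in rounds $1,\ldots,k$.

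Suppose that $w_k$ is nonterminal and that no collision occurs before $k$. Then the polynomial of $w_k$ is not among those listed in $\mathcal{F}_k$. By Lemma~\ref{lem:shares}(b), the ticket shares of an unexposed node have the same law for every value of its secret. Moreover, each listed node was selected as a function of information revealed earlier. Given $\mathcal{F}_k$, the permutation in the layer of $w_k$ is therefore uniform among those that agree with the listed secrets. This layer contains an unexposed node, so it has at most $H/2$ exposed ones. The successor of $w_k$ is thus uniform on a set of at least $H/2-k_t$ nodes.

For an unexposed node $w$, define its \emph{entry} by moving backward from $w$ for as long as the current node is the successor of an exposed node. Entries are determined by $\mathcal{F}_1$. The equality $w_{k+1}=w$ holds exactly when the successor of $w_k$ is the entry of $w$. Let $b_k$ count the unexposed nodes named in rounds $1,\ldots,k$ whose entry lies in the layer following that of $w_k$, with $b_k=0$ for $k\ge M$. Then
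\[
\Pr\{\text{the first collision occurs at }k\}\le\frac{\mathbb{E}\,b_k}{H/2-k_t}.
\]
The nodes $w_k$ lie in different layers, so each named node contributes to at most one $b_k$. Hence $\sum_kb_k\le Lk_t$, and a collision occurs with probability at most $Lk_t/(H/2-k_t)\le1/8$.

Combining this with \eqref{eq:reduce} and \eqref{eq:exposed}, we obtain $\Pr\{V(\tsol)\le\varepsilon\}\le0.1+0.24+0.125<1/2$.

\subsection{The Confidence Term}
Take $L=k_t$ and $J=0$, so that $v=1$ and $I=\{1\}$, and let $H$ be any power of two. Draw $\bP^*$ uniformly from $\cP^L$. Each point of a finite set $\mathbb{Q}$ independently receives the label $l$ with probability $2\varepsilon$, for $1\le l\le L$, and is blank otherwise. Set $C_q=C^*_{l,1}$ or $C_q=\Pi$ accordingly, and $f(\cdot,q)=F_{C_q}$. Take $\mathbb{Q}$ so large that, with probability at least $1-1/H$, each label occupies a fraction greater than $\varepsilon$.

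Consider an algorithm with $k_t$ iterations and $m$ design samples, and define a simulated run as follows. At the $k$th validation query, we reveal $P_k^*$ and the points labeled $k$, and we answer as though all labels greater than $k$ were blank. Design queries are answered correctly, except that the run is aborted if a query made after exactly $k$ validations hits a label greater than $k$.

Given the past, a design query causes an abort with probability at most $2\varepsilon(k_t-k)/(1-2\varepsilon k)\le2\varepsilon k_t$. The simulated run is therefore completed with probability at least $(1-2\varepsilon k_t)^m$.

In the simulated run, the $k$th validated point is independent of $P_k^*,\ldots,P_L^*$. For each $l>k$ it thus names $u_l$ with probability at most $1/H$. Likewise the output is independent of $P_L^*$, so $\widehat\bP=\bP^*$ with probability at most $1/H$. These events have total probability at most $k_t^2/H$. If none of them occurs and the run is completed, Lemma~\ref{lem:hide} shows that the simulated run is the true run. Property (R) then shows that $\tsol$ violates the constraint of some label. Consequently
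\[
\delta\ge(1-2\varepsilon k_t)^m-\frac{k_t^2+1}{H}.
\]
Letting $H\to\infty$ and using $2\varepsilon k_t\le1/2$ gives $\delta\ge e^{-3\varepsilon k_tm}$, which is the second term of \eqref{eq:lower}.

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}
For the analysis, define $\theta_k$ and $W_k$ for all $k\le k_t$ by running Algorithm~\ref{alg} without a budget and without early exit. The sets $D_1,W_1,\ldots,W_{k_t}$ are pairwise disjoint. For a fixed pool, write $U(D_1)=W_1\cup\cdots\cup W_{k_t}$. We first show that, with probability at least $1-2\delta/3$,
\begin{equation}\label{eq:sizes}
|D_1|\le2pN+\chi,\qquad|U(D_1)|\le\frac{2(\nt k_t+\chi)}{p}.
\end{equation}

The first inequality fails with probability at most $e^{-\chi}=\delta/3$, since $\mathbb{E}\,e^{|D_1|}\le e^{2pN}$. For the second we use a thinning argument in the style of Clarkson and Shor \cite{CS89}. Form $D'$ by keeping each element of $D_1$ independently with probability $1/2$. Choose a basis for each of $D_1,\ldots,D_{k_t}$. Given $D_1$, with probability at least $2^{-\nt k_t}$ the set $D'$ keeps all elements of $D_1$ that lie in these bases. In that case, induction on $k$ and Lemma~\ref{lem:basis} show that the run started from $D'$ produces the same candidates. Then $U(D')=U(D_1)$, and this set is disjoint from $D_1$.

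On the other hand, given $D'$, each index outside $D'$ belongs to $D_1$ independently with probability at least $p/2$. For every $a>0$ we thus have
\[
2^{-\nt k_t}\Pr\{|U(D_1)|\ge a\}\le\Pr\{|U(D')|\ge a,\ U(D')\cap D_1=\emptyset\}\le e^{-pa/2}.
\]
Taking $a=2(\nt k_t+\chi)/p$ completes the proof of \eqref{eq:sizes}. In both parts below, the budget $m$ is the integer part of the bound to be proved.

\emph{Part (a).} Choose
\[
N=\left\lceil\frac{32}{\varepsilon}\Big(\nt\ln\frac{32}{\varepsilon}+\chi\Big)\right\rceil,\qquad r=\frac{\varepsilon N}{4},\qquad p=\frac{8(\nt+\chi/k_t)}{\varepsilon N}\le\frac14.
\]
On the event \eqref{eq:sizes} we have $|U(D_1)|\le k_tr$, and the number of design samples is at most
\[
2pN+\chi+k_tr\le\frac{16}{\varepsilon}\Big(\nt+\frac{\chi}{k_t}\Big)+9k_t\Big(\nt\ln\frac{32}{\varepsilon}+\chi\Big)\le\frac{17}{\varepsilon}\Big(\nt+\frac{\chi}{k_t}\Big).
\]
The last step uses $9k_t\varepsilon\ln(32/\varepsilon)\le1$ and $9k_t^2\varepsilon\le1$, both of which follow from $\varepsilon\le1/(1300k_t^3)$. So the budget is respected. Also, some $k\le k_t$ has $|W_k|\le r$, and the algorithm returns $\theta_k$ for the first such $k$.

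By Lemma~\ref{lem:basis}, this point equals $\widehat\theta(B)$ for some $B$ with $|B|\le\nt$. For a fixed $B$, at least $N/2$ samples lie outside $B$, and they are independent of $\widehat\theta(B)$. By the Chernoff bound, the probability that $V(\widehat\theta(B))>\varepsilon$ while at most $r$ of them are violated is at most $e^{-\varepsilon N/16}$. The number of sets $B$ is at most
\[
(eN/\nt)^{\nt}\le\exp\big(\varepsilon N/32+\nt\ln(32/\varepsilon)\big).
\]
By the choice of $N$, the union of these events has probability at most $e^{-\chi}=\delta/3$. This proves (a).

\emph{Part (b).} It suffices to treat $k_t=\nt+1$. Choose
\[
N=\lceil2(\nt-1+\chi)/\varepsilon\rceil,\qquad r=0,\qquad p=\min\big\{1,\sqrt{(\nt k_t+\chi)/N}\big\}.
\]
Let $B$ be a basis of the whole pool. Each candidate satisfies $c^T\theta_k\le c^T\widehat\theta(B)$. If $W_k\cap B=\emptyset$, uniqueness gives $\theta_k=\widehat\theta(B)$, and hence $W_k=\emptyset$. Every nonempty $W_k$ therefore contains an element of $B\setminus D_1$. Since these sets are disjoint, some $W_k$ with $k\le|B\setminus D_1|+1\le\nt+1$ is empty.

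Unless the budget is exceeded, the algorithm thus returns the scenario solution of the whole pool. By Lemma~\ref{lem:scenario}, this solution has $V\le\varepsilon$ with probability at least $1-\delta/3$. On the event \eqref{eq:sizes}, and trivially if $p=1$, the number of design samples is at most
\[
4\sqrt{N(\nt k_t+\chi)}+\chi\le9\sqrt{(\nt+\chi)(\nt^2+\chi)/\varepsilon},
\]
because $N\le2(\nt+\chi)/\varepsilon$ and $\nt k_t\le2\nt^2$. This proves (b).

\end{document}
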